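# Sharp Error Bounds for Free Decompression

Claude

*Autonomous unpublished manuscript*

## Abstract

Free decompression predicts the spectrum of an $n\times n$ matrix from an $n_s\times n_s$ submatrix by evolving a Stieltjes transform. Its existing guarantee says that errors grow like some power of $n/n_s$. That guarantee is proved for the linearized flow under a band-limit assumption, and it does not identify the power. We prove a bound for the nonlinear flow that holds uniformly over laws whose spectral curve has degree at most $d$. On a fixed line above the real axis, the optimal power is exactly $d^2-1$, for every $d\ge2$. For orthogonally invariant matrices, we show that the minimax error from a sampled submatrix has order $\min\{1,(n/n_s)^{d^2/2}/n\}$. Consistent recovery is possible if and only if $n_s\gg n^{1-2/d^2}$. Without invariance, the threshold is $n^{1-1/d^2}$.

## 1 Introduction

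Log-determinants, traces of inverses and many other quantities depend on the whole spectrum of a matrix. When only a small principal submatrix is available, that spectrum has to be extrapolated. Ameli et al. (2025) proposed *free decompression* for this purpose. One fits a law to the eigenvalues of an $n_s\times n_s$ submatrix and evolves its Stieltjes transform by
$$
\partial_t m=-m+m^{-1}\partial_z m \tag{1}
$$
until $e^t$ equals the ratio $\tau=n/n_s$. Ameli et al. (2026a) developed the method for transforms satisfying a polynomial equation, building on Rao and Edelman (2008), and showed that the flow preserves this property.

Such a method is useful only if it does not amplify the initial error too much. The guarantee of Ameli et al. (2025, Proposition 3) is
$$
\|\delta m_n\|_{L^2}\le (n/n_s)^{\nu}\,\|\delta m_{n_s}\|_{L^2} \tag{2}
$$
for some $\nu>0$. Its proof linearizes (1), works on a line above the real axis, and assumes that the perturbation obeys a Bernstein inequality at all times. The exponent depends on the constant in that inequality and on the solution. The more recent bound of Ameli et al. (2026b), for a related flow, also concerns the linearization. We know of no bound of the form (2) for errors of finite size, and of no determination of the best exponent.

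Our arguments draw on several earlier ideas. Roytwarf and Yomdin (1997) use valence to obtain Bernstein inequalities for algebraic functions. Wu and Yang (2020) bound the Wasserstein distance between atomic laws by finitely many moments. Unbiased cycle estimators of spectral moments appear in Li et al. (2014), Kong and Valiant (2017) and Khetan and Oh (2019). The scale $n^{1-2/p}$ is familiar from sketching a single Schatten $p$-norm (Li and Woodruff, 2016). Closest to our statistical lower bound is Yang (2026), who combines moment matching with the contraction of tensors under random rotations to prove sketching lower bounds.

Our contributions are as follows.

**(I)** We prove a nonlinear form of (2) with explicit exponents, uniformly over algebraic laws of given degree (Theorem 1). Atoms, multiple bulks and unbounded densities are allowed, and the error need not be small or band-limited.

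**(II)** We show that the exponents are optimal in every degree, and that no exponent works without some hypothesis on the error (Theorem 2).

**(III)** We determine the minimax error from a sampled submatrix of an invariant matrix. We also find the smallest usable submatrix, with and without invariance (Theorems 3 and 4).

Section 2 describes the class of laws. Section 3 states the stability results, Section 4 treats sampled submatrices, and Section 5 concludes. Appendix A fixes notation. Appendix B proves a comparison inequality, which Appendix C applies to the flow. Appendix D constructs the extremal laws, and Appendix E contains the statistical proofs.

## 2 Algebraic Laws

### 2.1 Tools from Free Probability

We scale the full matrix so that its spectrum lies in $I=[-1,1]$. For a compactly supported probability measure $\mu$, write
$$
m(z)=\int\frac{d\mu(x)}{x-z},\qquad G=-m,\qquad F=1/G .
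$$
The $R$-transform $R(u)=\sum_{j\ge1}\kappa_ju^{j-1}$ is defined near zero by $G(u^{-1}+R(u))=u$. Its coefficients are the free cumulants. We put $v(u)=uR(u)$.

We use the following theorem of Nica and Speicher (1996). For $\mu$ on $I$ and $\tau\ge1$, there is a probability measure $\mu^{(\tau)}$ on $I$ with $R$-transform $R(u/\tau)$, so that
$$
\kappa_j(\mu^{(\tau)})=\tau^{1-j}\kappa_j(\mu). \tag{3}
$$
This *free compression* is the limiting law of a principal submatrix of relative size $1/\tau$ in an orthogonally invariant matrix with limiting law $\mu$. The flow (1) carries $\mu^{(\tau)}$ back to $\mu$.

**Definition.** A law has *degree at most $d$* if $P(z,F(z))\equiv0$ for a nonzero polynomial $P$ of total degree at most $d$. The set of such laws on $I$ is $\mathcal M_d$.

The substitution $(z,F)=((1+v)/u,\,1/u)$ is projective. The condition is therefore equivalent to a relation of total degree at most $d$ between $u$ and $v(u)$. Compression replaces $v(u)$ by $\tau v(u/\tau)$. Hence the degree is constant along the flow and can be read off the initial data. It is also unchanged by affine maps of the real line.

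### 2.2 Examples of Algebraic Laws

**Classical Ensembles.** The semicircle, Marchenko–Pastur, Kesten–McKay, Wachter and free Meixner laws have degree two. These are all the synthetic benchmarks of Ameli et al. (2025). A compound free Poisson law with $k$ jump sizes has degree at most $k+1$. Adding a free semicircular component gives degree at most $k+2$.

**Fitted Laws.** Suppose $m$ is a rational function of degree $K$ in the inverse Joukowski variable, as in the Padé–Chebyshev fit of Ameli et al. (2025). Then the degree is at most $K+2$. A relation of degree $d_z$ in $z$ and $s$ in $m$, as in Ameli et al. (2026a), gives degree at most $d_z+s$.

## 3 Stability of Free Decompression

### 3.1 Growth of the Error

Let $\mu$ be the true law of the full matrix, and let $\tilde\mu$ be the decompression of an approximation to $\mu^{(\tau)}$. The initial and final errors are
$$
\delta m_{n_s}=m_{\mu^{(\tau)}}-m_{\tilde\mu^{(\tau)}},\qquad \delta m_n=m_\mu-m_{\tilde\mu}.
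$$
For $y>0$, let $\|\cdot\|_y$ be the $L^2$ norm on the line $\Im z=y$. Let $\|\cdot\|_0=\sup_{y>0}\|\cdot\|_y$. When finite, this is the $L^2$ norm of the boundary values.

**Theorem 1 (Stability).** *Let $d,\tilde d\ge2$, $N=d\tilde d$, $\mu\in\mathcal M_d$ and $\tilde\mu\in\mathcal M_{\tilde d}$. For $\tau\ge1$ and $y_0\in[0,1]$, set*
$$
E=\tau^{N-1}\,(y_0+\tau^{-1/2})^{N+1/2}\,\|\delta m_{n_s}\|_{y_0}.
$$
*There is a constant $C$, depending only on $N$, such that for all $y\in(0,1]$,*
$$
\|\delta m_n\|_y\le C\,y^{-N-1/2}E,\qquad W_1(\mu,\tilde\mu)\le C\,E^{1/N}. \tag{4}
$$
*If $\mu$ and $\tilde\mu$ have densities bounded by $B$, then also $\|\delta m_n\|_0\le C_BE^{1/(2N)}$.*

For fixed $y$, the amplification is thus $O(\tau^{N-1})$ when the initial error is measured on a fixed line. It is $O(\tau^{N/2-5/4})$ when the initial error is measured on the real axis. We also obtain (2) itself for the nonlinear flow.

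**Corollary 1.** *For $y\in(0,1]$ there is $\nu=\nu(N,y)$ such that $\|\delta m_n\|_y\le\tau^\nu\|\delta m_{n_s}\|_y$ for all $\mu,\tilde\mu,\tau$ as in Theorem 1.*

The next theorem shows that both inequalities in (4) are attained.

**Theorem 2 (Optimality).** *Let $d\ge2$, $N=d^2$ and $y\in(0,1]$. There are $\mu,\tilde\mu\in\mathcal M_d$, with densities bounded by $3/y$, such that*
$$
\|\delta m_n\|_y\ge c\,y^{-1/2},\qquad W_1(\mu,\tilde\mu)\ge c\,y,
$$
*while for every $\tau\ge1$,*
$$
E\le C\,y^N\ \text{ if }\ \tau^{-1/2}\le y_0\le1,\qquad E\le C_y\sqrt{\log 2\tau}\ \text{ if }\ 0\le y_0<\tau^{-1/2}.
$$
*Here $c,C>0$ depend only on $d$.*

On $\mathcal M_d$, the best power of $\tau$ is therefore $d^2-1$ for initial error measured on a fixed line. It is $d^2/2-5/4$ for initial error measured on the real axis. Remark D.3 shows that no $\nu$ in (2) serves all errors, even when the true law is a semicircle.

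### 3.2 Heuristic Motivation

The following picture explains the exponent and is not used in the proofs. If two laws share their first $j-1$ cumulants, their curves $v=v(u)$ meet at the origin with multiplicity at least $j$. Distinct irreducible curves of degree $d$ have at most $d^2$ intersections. The laws must therefore differ in one of their first $d^2$ cumulants. By (3), the worst of these is amplified by $\tau^{d^2-1}$.

A proof must make this count quantitative, uniformly as the curves degenerate. It must also produce probability measures whose curves have all $d^2$ intersections at one point.

## 4 Decompressing a Sampled Submatrix

Let $\mathbf A$ be a real symmetric $n\times n$ matrix, possibly random, with $\|\mathbf A\|\le1$. We observe its principal submatrix on $n_s$ indices, drawn uniformly without replacement and independently of $\mathbf A$. An estimator may use this submatrix, the values of $n$ and $d$, and auxiliary randomness.

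Fix $d\ge2$, and put $N=d^2$ and $\tau=n/n_s$. We measure how closely $\mathbf A$ follows a law $\mu$ by
$$
\eta_j=\mathbb E\Big|\frac1n\operatorname{tr}\mathbf A^j-\int x^j\,d\mu\Big|,\qquad \eta=\max_{j\le N}\eta_j .
$$

**Theorem 3 (Minimax Error).**

*(a) For $N\le n_s\le n$ there is an estimator $\hat\mu$ such that, for every orthogonally invariant $\mathbf A$, every $\mu\in\mathcal M_d$ and every $y\in(0,1]$,*
$$
\mathbb E\|m_{\hat\mu}-m_\mu\|_y\le Cy^{-N-1/2}(\varepsilon+\eta),\qquad \mathbb E\,W_1(\hat\mu,\mu)\le C(\varepsilon+\eta)^{1/N},
$$
*where $\varepsilon=\tau^{N/2}/n$. A second estimator satisfies these bounds for every $\mathbf A$, with $\varepsilon=\tau^{N/2}/\sqrt n$.*

*(b) There are constants $c>0$, $n_0$ and $L_1,L_2,\dots$, depending only on $d$, with the following property. For $n\ge n_0$, $n_s\le n$ and any estimator, there are an orthogonally invariant $\mathbf A$ and $\mu\in\mathcal M_d$ such that $\eta_j\le L_j/n$ for all $j$, and*
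$$
\mathbb E\|m_{\hat\mu}-m_\mu\|_y\ge c\min\{1,\tau^{N/2}/n\}\qquad(0<y\le1).
$$

For fixed $y$, the two bounds match on the class of invariant matrices with $\eta_j\le L_j/n$. A sampling error of order $1/n_s$ is multiplied by $\tau^{d^2/2-1}$, and no algorithm avoids this factor. The model error $\eta$ is not amplified by $\tau$.

Now let $n_s$ depend on $n$. We say that *recovery is possible* in a class of matrices if one sequence of estimators has the following property. Whenever matrices $\mathbf A_n$ in the class have spectral distributions converging weakly in probability to some $\mu\in\mathcal M_d$, we have $W_1(\hat\mu_n,\mu)\to0$ in probability.

**Theorem 4 (Smallest Usable Submatrix).** *Recovery is possible for orthogonally invariant matrices if and only if $n_s/n^{1-2/d^2}\to\infty$. It is possible for all symmetric matrices if and only if $n_s/n^{1-1/d^2}\to\infty$.*

**Example (Quadratic Laws).** For $d=2$, the class containing the classical ensembles, the two optimal powers of $\tau$ are $3$ and $3/4$. The minimax error is of order $\min\{1,n/n_s^2\}$. One needs $n_s\gg n^{1/2}$ under invariance and $n_s\gg n^{3/4}$ without it.

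## 5 Conclusion

The degree of the spectral curve governs the worst-case behavior of free decompression. It determines both the amplification of errors and the size of the submatrix that must be observed. The exponent is quadratic in the degree, which quantifies the cost of fitting a more flexible curve.

**Limitations.** We have not tracked how the constants depend on $d$. Theorem 1 requires the fitted law to decompress to a probability measure on $I$. We do not claim that the real-axis exponent $1/(2N)$ is optimal, nor the Wasserstein rate in Theorem 3(a). Without invariance, we prove optimality of the threshold only. Our estimators match moments over a finite net, and we do not analyze their running time or any existing software.

## Appendix A. Nomenclature

Positive constants $c,C$ may change from line to line. They depend only on the degrees and on any subscripts.

| Symbol | Meaning |
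|---|---|
| $s_j(\mu)$ | The $j$th moment of $\mu$ |
| $\Delta=\Delta(\mu,\tilde\mu)$ | $\max_{j\le N}\lvert s_j(\mu)-s_j(\tilde\mu)\rvert$, at most $2$ for laws on $I$ |
| $W_1$ | The 1-Wasserstein distance |
| $\Omega$ | The Riemann sphere with $I$ removed |
| $\alpha\cdot\lambda$ | The image of $\lambda$ under $x\mapsto\alpha x$ |
| $\mathrm{sc}$ | The semicircle law on $[-2,2]$, for which $v(u)=u^2$ |
| $\boxplus$ | Free additive convolution, under which the functions $v$ add |

For a finite signed measure $\sigma$, Plancherel's theorem gives $\|m_\sigma\|_y^2=2\pi\int_0^\infty|\hat\sigma(\xi)|^2e^{-2y\xi}d\xi$. Hence $\|m_\sigma\|_y$ is nonincreasing in $y$. For a probability measure, $\|m\|_y^2\le\pi/y$.

## Appendix B. Comparing Two Algebraic Laws

Let $\mu,\tilde\mu,N$ be as in Theorem 1, and write $\delta m=m-\tilde m$. The function $f=F-\tilde F$ is holomorphic on $\Omega$, satisfies $f(\bar z)=\overline{f(z)}$, and
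$$
\delta m=f\,m\,\tilde m. \tag{5}
$$
Put $p=N-1$. Write $f=\sum_{j\ge0}a_jz^{-j}$ near infinity, and let $a=\max_{j\le p}|a_j|$.

The first $N$ coefficients of $F(z)-z$ and the first $N$ moments are polynomials in each other. The same holds for free cumulants and moments. All of them range over bounded sets, so
$$
a\asymp\Delta\asymp\max_{j\le N}|\kappa_j(\mu)-\kappa_j(\tilde\mu)|. \tag{6}
$$

### B.1 Valence and Growth

A function is *$p$-valent* if it takes each value at most $p$ times, counted with multiplicity.

**Lemma B.1.** *The function $f$ is constant or $p$-valent on $\Omega$.*

*Proof.* Passing to factors, we may take the polynomials $P,\tilde P$ of the two laws to be irreducible. For $\zeta\in\mathbb C$, consider the curves $P(z,w)=0$ and $\tilde P(z,w-\zeta)=0$. They coincide for at most one $\zeta$. Otherwise the first would be invariant under a translation in $w$, and so would be a line on which $z$ is constant.

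Since $F(z)/z$ and $\tilde F(z)/z$ tend to $1$, both projective closures contain the point $[1:1:0]$ at infinity. When the curves are distinct, Bézout's theorem leaves at most $N-1$ affine intersections. Each finite solution of $f(z)=\zeta$ gives such an intersection, namely $(z,F(z))$.

Suppose a nonconstant $f$ took some value $N$ times in $\Omega$. It would then take every sufficiently close different value at $N$ distinct finite points, which is a contradiction. ∎

We use Cartwright's theorem (Hayman, 1994, Theorem 2.3). If $g=\sum b_j\zeta^j$ is holomorphic and $p$-valent in the unit disc, then
$$
|g(\zeta)|\le C_p\max_{j\le p}|b_j|\,(1-|\zeta|)^{-2p}. \tag{7}
$$
Reflection symmetry lets us replace the exponent $2p$ by $p$ near $I$. The proof is a version of the classical length–area argument.

**Lemma B.2.** *For $x\in\mathbb R$ and $y>0$, we have $|f(x+iy)|\le Ca\max\{1,y^{-p}\}$.*

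*Proof.* We may assume that $f$ is nonconstant. Applying (7) to $f(1/\zeta)$ gives $M:=\max_{|z|\ge2}|f|\le Ca$. By the maximum principle, it suffices to treat $z_0=x+iy$ with $y\le1$, $|z_0|<2$ and $\Lambda:=\log(|f(z_0)|/M)>0$.

Let $w=\min\{\Lambda,\log^+(|f|/M)\}$, which vanishes for $|z|\ge2$. Symmetry, the area formula and Lemma B.1 give
$$
\int_{\mathbb C^+}|\nabla w|^2=\frac12\int_{\{M<|f|<e^\Lambda M\}}\Big|\frac{f'}{f}\Big|^2\le\pi p\Lambda. \tag{8}
$$
Let $H$ be the upper half-disc of radius $2y$ about $x$. Split the left side of (8) as $\mathcal E_1+\mathcal E_2$, where $\mathcal E_1$ is the integral over $H$.

By the maximum principle, each circle $|z-z_0|=r<y$ contains a point where $w=\Lambda$. On that circle, $\Lambda-w$ is at most the line integral of $|\nabla w|$. Integrating in $r$ and applying Cauchy–Schwarz, the mean of $w$ over the disc $\{|z-z_0|<y\}\subset H$ is at least $\Lambda-2\sqrt{\pi\mathcal E_1}$.

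Let $\bar w$ be the mean of $w$ over the semicircular boundary of $H$. By the Poincaré and trace inequalities on $H$, the two means differ by at most a constant times $\sqrt{\mathcal E_1}$. This constant is absolute, by scale invariance. Hence $\Lambda\le\bar w+C_0\sqrt{\mathcal E_1}$ with $C_0$ absolute.

Since $w=0$ on $|z-x|=4$, integration along rays gives
$$
\bar w\le\frac1\pi\int_0^\pi\!\!\int_{2y}^4|\nabla w(x+re^{i\vartheta})|\,dr\,d\vartheta\le\Big(\frac{\mathcal E_2\log(2/y)}{\pi}\Big)^{1/2}.
$$
Cauchy–Schwarz and (8) yield $\Lambda^2\le\pi p\Lambda\,(C_0^2+\pi^{-1}\log(2/y))$. Thus $e^\Lambda\le Cy^{-p}$. ∎

### B.2 The Comparison Inequality

**Proposition B.3.** *For $0<y\le1$,*
$$
c\Delta\le\|\delta m\|_y\le C\Delta\,y^{-N-1/2},\qquad W_1(\mu,\tilde\mu)\le C\Delta^{1/N}.
$$
*If both laws have densities bounded by $B$, then $\|\delta m\|_0\le C_B\Delta^{1/(2N)}$.*

*Proof. Step 1. Upper bound on a line.* Combine (5), (6) and Lemma B.2 with $\|m\tilde m\|_y\le\sqrt\pi\,y^{-3/2}$.

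*Step 2. Lower bound on a line.* Consider the holomorphic functions on $\{|z|>1\}\cup\{\infty\}$ that are constant or $p$-valent and have $a=1$. By (7), they form a normal family. Every limit has $a=1$, so it cannot vanish identically on the segment $[2+i,3+i]$. Their $L^2$ norms on this segment are therefore bounded below.

On the segment, $|m|\ge\Im m\ge1/17$, and likewise for $\tilde m$. Now (5) and (6) give $\|\delta m\|_y\ge\|\delta m\|_1\ge c\Delta$.

*Step 3. Wasserstein distance.* Let $H$ be the difference of the two distribution functions, so that $W_1=\|H\|_{L^1(I)}$. Let $\mathcal P_s$ be the Poisson kernel and put $H_s=\mathcal P_s*H$. Then $|\partial_sH_s(x)|\le|\delta m(x+is)|/\pi$, and $H_s\to0$ as $s\to\infty$.

By (5), Lemma B.2 and Cauchy–Schwarz, the integral $\int_I|\delta m(x+is)|\,dx$ is at most $C\Delta s^{-N}$ for $s\le1$. It is at most $C\Delta s^{-2}$ for $s\ge1$. Hence $\|H_s\|_{L^1(I)}\le C\Delta y^{1-N}$ for all $s\ge y$.

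The kernel
$$
2\mathcal P_y(x)-\mathcal P_{2y}(x)=\frac{6y^3}{\pi(x^2+y^2)(x^2+4y^2)}
$$
is a probability density with absolute first moment $Cy$. The function $H$ has total variation at most $2$. Therefore $\|H-2H_y+H_{2y}\|_{L^1}\le Cy$, and $W_1\le C(y+\Delta y^{1-N})$. Take $y=(\Delta/2)^{1/N}$, or let $y\to0$ if $\Delta=0$.

*Step 4. The real axis.* The function $m$ takes each value at no more than $d$ points, because $P(\cdot,w)$ is a nonzero polynomial for each $w$. On $\Im z>s$, with $s\le1$, we have $0<\Im m\le\pi B$ and $|m|\le CB\log(2/s)$. The area formula gives $\int_{\Im z>s}|m'|^2\le C_B\log(2/s)$.

Applying Cauchy–Schwarz on dyadic strips, we obtain
$$
\int_0^y\|m'\|_s\,ds\le C_B\sqrt{y\log(2/y)}.
$$
The same holds for $\tilde m$. Also $\|m\tilde m\|_y\le C_B$, since the Hilbert transform is bounded on $L^4$. Thus
$$
\|\delta m\|_0\le C_B\big(\sqrt{y\log(2/y)}+\Delta y^{1-N}\big).
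$$
With $y=(\Delta/2)^{2/(2N-1)}$, this is at most $C_B\Delta^{1/(2N-1)}\sqrt{\log(4/\Delta)}\le C_B\Delta^{1/(2N)}$. ∎

For two laws with $k\ge2$ atoms, $f$ is rational with at most $2k-2$ poles. Steps 1–3 then apply with $N=2k-1$, which is the exponent of Wu and Yang (2020).

## Appendix C. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* By Proposition B.3, it suffices to show that $\Delta\le CE$.

There are at most $4^j$ noncrossing partitions of $j$ points, and their Möbius function is bounded by $4^j$. Hence $|\kappa_j(\mu)|\le16^j$. Center $\mu^{(\tau)}$ and dilate it by $\sqrt\tau$. By (3), its cumulants are still bounded by $16^j$, so its moments are bounded by $64^j$. Thus $\mu^{(\tau)}$ is supported within $64\tau^{-1/2}$ of $\kappa_1(\mu)$, and similarly for $\tilde\mu$.

Put $\delta\kappa_j=\kappa_j(\mu)-\kappa_j(\tilde\mu)$, $r=y_0+\tau^{-1/2}$ and $\ell=64r+|\delta\kappa_1|$. Then $y_0\le\ell\le130$. The map $x\mapsto(x-\kappa_1(\mu))/\ell$ sends the two compressed laws into $\mathcal M_d$ and $\mathcal M_{\tilde d}$. Apply (6) and the lower bound of Proposition B.3 to their images, with $y=1$. For $j\le N$, this gives
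$$
\tau^{1-j}\ell^{-j}|\delta\kappa_j|\le C\ell^{1/2}\|\delta m_{n_s}\|_\ell\le C\ell^{1/2}\|\delta m_{n_s}\|_{y_0}. \tag{9}
$$

Suppose first that $|\delta\kappa_1|\le64r$. Then $\ell\le128r$. Since $\tau r\ge1$, (9) gives $|\delta\kappa_j|\le CE$ for all $j\le N$, and (6) applies.

Otherwise $|\delta\kappa_1|>\ell/2$, and (9) with $j=1$ gives $\|\delta m_{n_s}\|_{y_0}\ge c$. As $N\ge4$, we get $E\ge c\tau^{N/2-5/4}\ge c\ge c\Delta/2$. ∎

*Proof of Corollary 1.* Let $m_t,\tilde m_t$ be the transforms of $\mu^{(e^t)},\tilde\mu^{(e^t)}$, and define $\delta m_t,f_t,\Delta_t$ accordingly. Near infinity, (3) gives equation (1) with time reversed. Its time-integrated form extends to $\mathbb C^+$ by the identity theorem. Subtracting the two equations and using (5),
$$
\partial_t\delta m_t=\delta m_t-\delta m_t'/m_t+\tilde m_t'f_t .
$$
On the strip $y/2\le\Im z\le3y/2$, both $|m_t|$ and $|\tilde m_t|$ are comparable to $(1+|z|)^{-1}$, with constants depending only on $y$. Lemma B.2 gives $|f_t|\le C_y\Delta_t$ there.

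By (5) and Cauchy's estimate, $|\partial_t\delta m_t|\le C_y\Delta_t(1+|z|)^{-1}$ on $\Im z=y$. Proposition B.3 then gives $\|\partial_t\delta m_t\|_y\le\nu\|\delta m_t\|_y$. Apply Grönwall's inequality from $t=\log\tau$ back to $t=0$. ∎

## Appendix D. Extremal Laws

### D.1 Curves with Maximal Contact

We need real curves of degree $d$ that meet with multiplicity $d^2$ at one point. That point cannot be an inflection, since the laws must have positive variance. For cubics, such pencils are classical. The following construction covers every degree.

**Lemma D.1.** *Let $d\ge2$ and $N=d^2$. There is a function $\phi_\theta(u)$, holomorphic for $|\theta|<2$ and $u$ in a fixed disc about zero, and real for real arguments, such that*
$$
\phi_0(u)=u^2+O(u^3),\qquad \phi_\theta(u)=\phi_0(u)+\theta u^N+O(u^{N+1}).
$$
*For each $\theta$, its graph lies on a curve of degree at most $d$.*

*Proof.* Give $u$ weight one and $v$ weight two, and put $Q=v-u^2$. We construct real polynomials $\Phi,\Psi$ of total degree at most $d$ with two properties:

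- Every monomial of $\Phi-Q$ and of $\Psi$ has weight at least three.
- On the branch $v=\phi_0(u)=u^2+O(u^3)$ of $\Phi=0$, we have $\Psi=u^N+O(u^{N+1})$.

This suffices. The derivative $\partial_v(\Phi-\theta\Psi)$ equals $1$ at the origin for all $\theta$. The implicit function theorem then gives a branch $\phi_\theta$ of $\Phi-\theta\Psi=0$ with the stated expansion, uniformly for $|\theta|\le2$.

*Even degrees.* For $d=2$, take $\Phi=Q$ and $\Psi=v^2$. For even $d\ge4$, take $\Phi=Q-v^d$ and $\Psi=Q^{d/2}$. On the branch, $\Psi=v^{d^2/2}$.

*A factorization.* For odd $d$, let $e$ be whichever of $d$ and $d-2$ is congruent to $1$ modulo $4$. The nontrivial $e$th roots of unity form an even number of conjugate pairs. Split them into two sets $S_1,S_2$ of equal size, each closed under conjugation. Define
$$
X=u\prod_{\zeta\in S_1}(v-\zeta Q),\qquad Y=u\prod_{\zeta\in S_2}(v-\zeta Q).
$$
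These polynomials are real and homogeneous of weight $e$, so their total degree is at most $e$. Since $v-Q=u^2$, we have $XY=v^e-Q^e$. Moreover $X(u,0)=u^e$, and $X=u^e+O(u^{e+1})$ whenever $v=u^2+O(u^3)$.

*The case $d=e+2$.* Take $\Phi=Q-v^2X$ and $\Psi=v^d-QY$. On the branch,
$$
\Psi=v^2(v^e-XY)=v^2Q^e=v^2(v^2X)^e .
$$
The leading term is $u^{4+e(e+4)}=u^{d^2}$.

*The case $d=e\ge5$.* The product $QY$ has weight $d+2$. Since $X(u,0)=u^d$, there are real $b_0,b_1$ for which
$$
Z=QY-(b_0u^2+b_1v)X
$$
contains neither $u^{d+2}$ nor $u^dv$. Every other monomial of weight $d+2$ has total degree at most $d$. Take
$$
\Phi=Q-X,\qquad \Psi=v^d-(b_0u^2+b_1v)Q-Z.
$$
On the branch, $Q=X$. Hence $\Psi=v^d-XY=Q^d=X^d$, whose leading term is $u^{d^2}$. ∎

### D.2 From Curves to Probability Measures

Bercovici and Voiculescu (1995) showed that small analytic perturbations of the semicircular $R$-transform belong to probability measures. We include a proof because we need estimates in a parameter.

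**Lemma D.2.** *There is $\delta_0>0$ with the following property. Let $h_\theta(u)$ be holomorphic for $|\theta|<2$ and $|u|<11$, and real for real arguments. Suppose $h_\theta(0)=0$ and $|h_\theta|\le\delta_0$. Then for $\theta\in[0,1]$ there is a law $\lambda_\theta$ with $v(u)=u^2+h_\theta(u)$, and:*

1. *Its support is an interval $[x_-,x_+]\subset[-5/2,5/2]$. Its density is at most $1$, and is at least $1/5$ on $I$.*
2. *On $\mathbb C^+$ we have $|G|<10$ and*
$$
|G|\le\frac{C}{1+|z|},\qquad |G'|\le\frac{C}{(1+|z|)\,|(z-x_-)(z-x_+)|^{1/2}},\qquad \partial_\theta G=-(\partial_\theta h_\theta)(G)\frac{G'}{G}.
$$
3. *Each quantile of level in $(0,1)$ is $C^1$ in $\theta$, with derivative bounded by $C$.*

*Proof.* Consider the equation
$$
1+u^2+h_\theta(u)-zu=0. \tag{10}
$$
For $|z|\le5$ and $|u|=10$, we have $|1+u^2-zu|\ge49$. By Rouché's theorem, (10) has exactly two roots $u_\pm$ in $|u|<10$. Their power sums are contour integrals. Hence
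$$
\Sigma=u_++u_-=z+O(\delta_0),\qquad \Pi=(u_+-u_-)^2=z^2-4+O(\delta_0)
$$
are holomorphic in $(z,\theta)$ and real for real arguments. By Rouché's theorem, symmetry and the maximum principle,
$$
\Pi=(z-x_-)(z-x_+)(1+O(\delta_0)),
$$
with real $x_\pm=\pm2+O(\delta_0)$.

On $\{|z|<5\}\setminus[x_-,x_+]$, define $G=(\Sigma-\sqrt\Pi)/2$, taking the square root positive at $z=4$. This is a root of (10), and it has modulus less than $1$ when $3<|z|<5$. For every $|z|>3$, Rouché's theorem gives exactly one root in the unit disc. That root is holomorphic in $z$ and asymptotic to $1/z$.

Thus $G$ extends to a bounded holomorphic function off $[x_-,x_+]$. Cauchy's formula gives $G(z)=\int\rho(x)(z-x)^{-1}dx$, where $\rho=\sqrt{-\Pi}/2\pi$ on $[x_-,x_+]$ has mass one. Equation (10) identifies $v$. The formula for $G$ gives item 1 and the bounds in item 2. Differentiating (10) in $z$ and in $\theta$ gives the last identity in item 2.

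For item 3, let $K_\theta(u)=\int_0^u\partial_\theta h_\theta(s)\,ds/s$. Integrating that identity from infinity yields
$$
\partial_\theta\int\log(z-x)\,d\lambda_\theta(x)=-K_\theta(G(z)).
$$
Integrate in $\theta$ and take imaginary parts of the boundary values. The distribution function $H_\theta$ then satisfies $\partial_\theta H_\theta(x)=\pi^{-1}\Im K_\theta(G(x+i0))$, which is jointly continuous. The function $K_\theta$ is real on the real axis and Lipschitz on $|u|\le10$. Hence $|\partial_\theta H_\theta|\le C\rho=C\partial_xH_\theta$. The implicit function theorem finishes the proof. ∎

### D.3 Proof of Theorem 2

Choose $\epsilon_0\in(0,1)$ small, depending on $d$. For $0<\epsilon\le\epsilon_0$, Lemma D.2 applies to $h_\theta(u)=\epsilon^{-2}\phi_\theta(\epsilon u)-u^2$. It gives laws $\lambda_{\epsilon,\theta}$ of degree at most $d$. Let $g_\epsilon$ be the difference of their Stieltjes transforms at $\theta=0$ and $\theta=1$.

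By Lemma D.1, $|\partial_\theta h_\theta(u)|\le C\epsilon^{N-2}|u|^N$. Hence $|\partial_\theta G|\le C\epsilon^{N-2}|G|^{N-1}|G'|$, and item 2 gives
$$
\|g_\epsilon\|_s\le C\epsilon^{N-2}(1+s)^{-N-1/2}\sqrt{\log(2+1/s)}\qquad(s>0). \tag{11}
$$
Item 2 also gives $\|g_\epsilon'\|_s\le C\sqrt{\log(2+1/s)}$. Integrating this up to $s=\epsilon^{N-2}$ and using (11) there,
$$
\|g_\epsilon\|_0\le C\epsilon^{N-2}\sqrt{\log(2/\epsilon)}. \tag{12}
$$

Take $\mu=(y/3)\cdot\lambda_{\epsilon_0,0}$ and $\tilde\mu=(y/3)\cdot\lambda_{\epsilon_0,1}$. These lie in $\mathcal M_d$ and have densities at most $3/y$. They are dilations of a fixed pair of distinct laws, so the two lower bounds follow by scaling.

Put $\alpha=y/(3\sqrt\tau)$ and $\epsilon=\epsilon_0/\sqrt\tau$. By (3), the compressed laws are $\alpha\cdot\lambda_{\epsilon,0}$ and $\alpha\cdot\lambda_{\epsilon,1}$. Therefore $\|\delta m_{n_s}\|_{y_0}=\alpha^{-1/2}\|g_\epsilon\|_{y_0/\alpha}$.

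If $y_0\ge\tau^{-1/2}$, then (11) bounds this by $Cy^N\tau^{1-N}y_0^{-N-1/2}$, so $E\le Cy^N$. If $y_0<\tau^{-1/2}$, then (12) bounds it by $C_y\tau^{5/4-N/2}\sqrt{\log2\tau}$, so $E\le C_y\sqrt{\log2\tau}$. ∎

**Remark D.3.** The same computation applies to $\phi_\theta=u^2+\theta u^j$ for any $j\ge3$. Then $\mu$ is a semicircle law, and $\tilde\mu$ has a bounded density and degree at most $j$. On the real axis,
$$
\|\delta m_n\|_0\ge c_j\,\tau^{j/2-5/4}(\log2\tau)^{-1/2}\,\|\delta m_{n_s}\|_0 .
$$
This inequality is invariant under dilation, so the initial true law may be taken to be $\mathrm{sc}$. Since $j$ is arbitrary, the exponent in (2) cannot depend on the true law alone.

## Appendix E. Proofs of Theorems 3 and 4

### E.1 The Estimators

*Proof of Theorem 3(a).* Write $k=n_s$. We first simulate a sketch with independent columns.

In the invariant case, we may replace $\mathbf A$ by its diagonal matrix of eigenvalues. The observation is then $\mathbf B=\mathbf Q^\intercal\mathbf A\mathbf Q$, where $\mathbf Q$ is an independent uniform $n\times k$ matrix with orthonormal columns. Draw an independent standard $k\times k$ Wishart matrix $\mathbf T$ with $n$ degrees of freedom. Then $\mathbf Z=\mathbf Q\mathbf T^{1/2}$ is standard Gaussian, and $\mathbf Z^\intercal\mathbf A\mathbf Z=\mathbf T^{1/2}\mathbf B\mathbf T^{1/2}$ is known.

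In the general case, draw $k$ independent uniform labels from $\{1,\dots,n\}$. Replace the distinct labels, in order of appearance, by the sampled indices. This gives independent uniform indices $i_1,\dots,i_k$ inside the observed set. Let $\mathbf Z$ have columns $\sqrt n\,\boldsymbol e_{i_l}$. Again $\mathbf Z^\intercal\mathbf A\mathbf Z$ is known.

Condition on $\mathbf A$. Form disjoint groups $\mathbf Z_1,\dots,\mathbf Z_N$ of $b=\lfloor k/N\rfloor$ columns, and put $\mathbf S_i=\mathbf Z_i\mathbf Z_i^\intercal/b$. For any fixed matrix $\mathbf M$, direct computation gives
$$
\mathbb E\|\mathbf M\mathbf S_i\|_F^2\le\Big(1+\frac{n+1}b\Big)\|\mathbf M\|_F^2,\qquad \mathbb E\big(\operatorname{tr}\mathbf M(\mathbf S_i-\mathbf I)\big)^2\le\frac wb\|\mathbf M\|_F^2,
$$
where $w=2$ in the invariant case and $w=n$ in the general case.

The statistic $\hat s_j=n^{-1}\operatorname{tr}(\mathbf S_1\mathbf A\cdots\mathbf S_j\mathbf A)$ is a function of $\mathbf Z^\intercal\mathbf A\mathbf Z$. Telescoping gives
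$$
n\hat s_j-\operatorname{tr}\mathbf A^j=\sum_{i=1}^j\operatorname{tr}\big(\mathbf A^{j-i+1}\mathbf S_1\mathbf A\cdots\mathbf S_{i-1}\mathbf A\,(\mathbf S_i-\mathbf I)\big).
$$
The $i$th term has second moment at most $(wn/b)(1+(n+1)/b)^{i-1}\le Cw\tau^N$. Hence $\mathbb E\max_{j\le N}|\hat s_j-s_j(\mu)|\le C(\varepsilon+\eta)$.

Fix a finite $1/n$-net of $\mathcal M_d$ for $\Delta$, and let $\hat\mu$ minimize $\max_{j\le N}|s_j(\hat\mu)-\hat s_j|$ over it. Then $\mathbb E\Delta(\hat\mu,\mu)\le C(\varepsilon+\eta)$. Proposition B.3 and Jensen's inequality complete the proof. ∎

### E.2 Information Contained in a Submatrix

**Lemma E.1.** *If $\mathbf P$ projects onto a uniform $k$-dimensional subspace of $\mathbb R^n$, then $\|\mathbb E\,\mathbf P^{\otimes2q}\|\le C_q(k/n)^q$.*

*Proof.* We may assume $k<n/4$. Realize $\mathbf P$ as the projection onto the range of a standard Gaussian $n\times k$ matrix $\mathbf Z$. Its least singular value $\sigma$ is independent of $\mathbf P$. It satisfies $\mathbb E\sigma\ge\sqrt n-\sqrt k\ge\sqrt n/2$ (Davidson and Szarek, 2001). Since $\mathbf Z\mathbf Z^\intercal\succeq\sigma^2\mathbf P$,
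$$
(n/4)^{2q}\,\mathbb E\,\mathbf P^{\otimes2q}\preceq\mathbb E(\mathbf Z\mathbf Z^\intercal)^{\otimes2q}.
$$
The entries on the right are $\sum_{a_1,\dots,a_{2q}}\mathbb E\prod_lZ_{i_la_l}Z_{j_la_l}$. Expand them by Wick's formula.

A pairing with $r\le q$ pairs among the $i$-factors also has $r$ pairs among the $j$-factors. Its constraints on $(i,j)$ define an operator of norm $n^r$. The $r$ disjoint pairs of $i$-factors leave at most $k^{2q-r}$ choices of $(a_l)$. Each pairing therefore contributes norm at most $n^rk^{2q-r}\le(nk)^q$. ∎

Let $\mathbf U$ be Haar distributed on $SO(n)$. Let $\mathbf W$ be an independent GOE matrix with density proportional to $e^{-n\operatorname{tr}\mathbf W^2/4}$.

**Proposition E.2.** *Let $n\ge3$, and let $\mathbf D_\theta$, $\theta\in[0,1]$, be a $C^1$ path of diagonal matrices with $\|\mathbf D_\theta\|\le3$ and $\|\partial_\theta\mathbf D_\theta\|\le L$. Suppose $\operatorname{tr}\mathbf D_\theta^j$ is constant for $j<q$. Let $p_\theta$ be the density of a fixed $k\times k$ principal submatrix of $\mathbf U\mathbf D_\theta\mathbf U^\intercal+\mathbf W$. Then*
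$$
\|\sqrt{p_\theta}-\sqrt{p_0}\|_{L^2}\le C_qL\,\theta\,n\,(k/n)^{q/2}.
$$

*Proof.* Fix $\theta$ and write $\mathbf X=\mathbf U\mathbf D_\theta\mathbf U^\intercal$. Let $\psi$ be a bounded measurable function on symmetric $k\times k$ matrices. Let $\mathbf W_k$ be the submatrix of $\mathbf W$, and let $\mathbf Q$ be uniform with $k$ orthonormal columns. Define
$$
\chi(\mathbf B)=\mathbb E\psi(\mathbf B+\mathbf W_k),\qquad \varphi(\mathbf M)=\mathbb E\chi(\mathbf Q^\intercal\mathbf M\mathbf Q),
$$
so that $\int\psi p_\theta=\mathbb E\varphi(\mathbf X)$. Derivatives below are measured in the Hilbert–Schmidt norm.

*Step 1. The $q$th derivative.* The matrix $\mathbf W_k$ is an isotropic Gaussian with variance $2/n$ in each Frobenius-orthonormal coordinate. Bessel's inequality for Hermite polynomials gives
$$
\|\nabla^q\chi(\mathbf B)\|^2\le q!\,(n/2)^q\,\mathbb E\psi(\mathbf B+\mathbf W_k)^2.
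$$
For any tensor $T\in(\mathbb R^n)^{\otimes2q}$,
$$
\langle T,\nabla^q\varphi(\mathbf X)\rangle=\mathbb E_{\mathbf Q}\big\langle(\mathbf Q^\intercal)^{\otimes2q}T,\ \nabla^q\chi(\mathbf Q^\intercal\mathbf X\mathbf Q)\big\rangle .
$$
Cauchy–Schwarz and Lemma E.1 yield $\|\nabla^q\varphi(\mathbf X)\|^2\le C_qk^q\int\psi^2p_\theta$.

*Step 2. Removing low degrees.* Choose a polynomial $\pi$ of degree less than $q$ with $\mathbb E\nabla^j(\varphi-\pi)(\mathbf X)=0$ for $1\le j<q$. This is done by fixing its homogeneous parts from the top degree down.

The average $\mathbb E\pi(\mathbf U\mathbf D\mathbf U^\intercal)$ is a symmetric polynomial of degree less than $q$ in the diagonal entries of $\mathbf D$. It is therefore constant along the path. Hence
$$
\int\psi\,\partial_\theta p_\theta=\mathbb E\big\langle\mathbf U(\partial_\theta\mathbf D_\theta)\mathbf U^\intercal,\ \nabla(\varphi-\pi)(\mathbf X)\big\rangle .
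$$

*Step 3. Poincaré inequality.* Haar measure on $SO(n)$ has Poincaré constant $O(1/n)$ in the Frobenius metric (Meckes, 2019, Chapter 5). The map $\mathbf U\mapsto\mathbf X$ is $6$-Lipschitz. Thus $\operatorname{Var}g(\mathbf X)\le(C/n)\,\mathbb E\|\nabla g(\mathbf X)\|^2$ for smooth $g$. Applying this $q-1$ times gives
$$
\Big|\int\psi\,\partial_\theta p_\theta\Big|\le C_qL\sqrt n\;n^{-(q-1)/2}k^{q/2}\Big(\int\psi^2p_\theta\Big)^{1/2}.
$$
The density $p_\theta$ is positive and $C^1$ in $\theta$. By duality, $\|\partial_\theta\sqrt{p_\theta}\|_{L^2}\le C_qLn(k/n)^{q/2}$. Integrate in $\theta$. ∎

**Lemma E.3.** *Let $\lambda_\theta$ be as in Lemma D.2. For $n\ge n_0(N)$, there is a $C^1$ path of diagonal $n\times n$ matrices with $\|\mathbf D_\theta\|\le3$ and $\|\partial_\theta\mathbf D_\theta\|\le C$, whose spectral distribution is within $C/n$ of $\lambda_\theta$ in $W_1$ and has exactly the same first $N$ moments.*

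*Proof.* Let $\xi_i(\theta)$ be the quantile of level $(i-\frac12)/n$. The empirical law of these points is within $5/n$ of $\lambda_\theta$ in $W_1$. We seek diagonal entries $\xi_i+\sum_{l=0}^{N-1}c_l\xi_i^l$.

At $(c_l)=0$, the $N$ moment equations hold up to $O(1/n)$. Their Jacobian is within $O(1/n)$ of the matrix $(j\,s_{j-1+l}(\lambda_\theta))_{j,l}$. Up to row scaling, this is the Gram matrix of $1,x,\dots,x^{N-1}$ in $L^2(\lambda_\theta)$. It is uniformly invertible by item 1 of Lemma D.2.

The second derivatives in $(c_l)$ are uniformly bounded near zero. The inverse function theorem therefore gives a unique solution in a fixed small ball, and it satisfies $c_l=O(1/n)$. By item 3 and implicit differentiation, it is $C^1$ in $\theta$ with bounded derivative. ∎

### E.3 The Lower Bounds

Recall that the Hellinger distance $\|\sqrt p-\sqrt{p'}\|_{L^2}$ bounds total variation, and that its square is subadditive over independent products. We also use the bound $\mathbb P(\|\mathbf W\|>3)\le2e^{-n/4}$ (Davidson and Szarek, 2001).

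Fix a small $\epsilon>0$ depending on $d$. Let $\omega_\theta=\lambda_{\epsilon,\theta}\boxplus\lambda_{\epsilon,\theta}$, for which $v(u)=2\epsilon^{-2}\phi_\theta(\epsilon u)$. Put $\mu_\theta=\frac17\cdot\omega_\theta\in\mathcal M_d$. The first $N-1$ cumulants of $\omega_\theta$ do not depend on $\theta$, and
$$
\kappa_N(\omega_\theta)-\kappa_N(\omega_0)=2\epsilon^{N-2}\theta. \tag{13}
$$
In particular, $\Delta(\mu_\theta,\mu_0)=c\theta$.

*Proof of Theorem 3(b).* Apply Lemma D.2 with $h_\theta=2\epsilon^{-2}\phi_\theta(\epsilon u)-2u^2$. The resulting laws satisfy $\lambda_\theta\boxplus\mathrm{sc}=\omega_\theta$, and their first $N-1$ moments are constant. Take $\mathbf D_\theta$ from Lemma E.3 and set
$$
\mathbf A_\theta=\tfrac17(\mathbf U\mathbf D_\theta\mathbf U^\intercal+\mathbf W).
$$
Replace this matrix by zero if its norm exceeds one. The replacement preserves orthogonal invariance and has probability at most $2e^{-n/4}$.

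We check that $\eta_j\le L_j/n$ for the pair $(\mathbf A_\theta,\mu_\theta)$. By the Gaussian Poincaré inequality, $n^{-1}\operatorname{tr}(\mathbf D_\theta+\mathbf W)^j$ has variance $O_j(n^{-2})$. In the Wick expansion of its mean, the planar untwisted pairings give the $j$th moment of the free convolution of $\mathrm{sc}$ with the spectral distribution of $\mathbf D_\theta$. All other terms are $O_j(1/n)$. By Lemma E.3, the mean is $s_j(\omega_\theta)+O_j(1/n)$. The replacement by zero has an exponentially small effect.

Apply Proposition E.2 with $q=N$. The total variation distance between the observations under $\mathbf A_\theta$ and $\mathbf A_0$ is at most
$$
C\theta n\tau^{-N/2}+4e^{-n/4}. \tag{14}
$$
For $\theta=c\min\{1,\tau^{N/2}/n\}$ and $n\ge n_0$, this is at most $1/2$.

By Proposition B.3, $\|m_{\mu_\theta}-m_{\mu_0}\|_1\ge c\theta$. Couple the two observations so that they agree with probability at least $1/2$. The triangle inequality shows that any estimator has expected error at least $c\theta/4$ in $\|\cdot\|_1$ under one of the two hypotheses. Monotonicity in $y$ finishes the proof. ∎

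*Proof of Theorem 4.* Under the convergence assumption, $\eta\to0$. Both sufficiency statements therefore follow from Theorem 3(a).

For necessity, it is enough to find a fixed $\theta>0$ and matrices with limiting laws $\mu_0$ and $\mu_\theta$ whose observations are within $1/2$ in total variation along a subsequence. If $n_s/n^{1-2/N}$ is bounded along a subsequence, (14) provides such invariant matrices.

For general matrices, suppose that $n_s\le Kn^{1-1/N}$ along a subsequence. We place the change in the $N$th cumulant on signed cycles, where it can be seen only if a whole cycle is sampled. Hiding a parity on short cycles is a familiar device in streaming lower bounds (Verbin and Yu, 2011).

*Step 1. Signed cycles.* Let $\beta=\epsilon^{1-2/N}\le1/2$. Draw $\sigma\in\{\pm1\}^N$ with probability $2^{-N}(1+\theta\prod_i\sigma_i)$. Every proper subset of the signs is uniform, whatever the value of $\theta$. Let $\gamma_\theta$ be the mean spectral distribution of the adjacency matrix of the $N$-cycle with edge weights $\beta\sigma_i$.

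A closed walk that does not wind around the cycle uses each edge an even number of times. There are no winding closed walks of length less than $N$, and there are $2N$ of length $N$. Hence the first $N-1$ cumulants of $\gamma_\theta$ are constant, and
$$
\kappa_N(\gamma_\theta)-\kappa_N(\gamma_0)=2\beta^N\theta=2\epsilon^{N-2}\theta.
$$

The moments of $\gamma_\theta$ are affine in $\theta$. They are bounded by $(6\beta)^j$ for complex $|\theta|<2$, so the cumulants are bounded by $(96\beta)^j$. For small $\epsilon$, Lemma D.2 therefore applies to
$$
h_\theta(u)=2\epsilon^{-2}\phi_\theta(\epsilon u)-2u^2-uR_{\gamma_\theta}(u).
$$
It gives laws with $\lambda_\theta\boxplus\mathrm{sc}\boxplus\gamma_\theta=\omega_\theta$. By (13), their first $N$ moments are constant.

*Step 2. The matrices.* Let $b=N\lceil n^{1/N}\rceil$. Let $\mathbf A_\theta$ be block diagonal, with $\lfloor n/b\rfloor$ independent $b\times b$ blocks
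$$
\tfrac17(\mathbf U\mathbf D_\theta\mathbf U^\intercal+\mathbf W+\mathbf J),
$$
padded with zeros. Here $\mathbf U$ and $\mathbf W$ have dimension $b$, and $\mathbf D_\theta$ comes from Lemma E.3 for the laws of Step 1. The independent matrix $\mathbf J$ is a direct sum of $b/N$ independent signed cycles.

Replace $\mathbf A_\theta$ by zero if its norm exceeds one. This has probability at most $2ne^{-b/4}\to0$. Independent Haar orthogonal conjugation makes bounded matrices with convergent spectral distributions asymptotically free (Collins and Śniady, 2006). Since $b\to\infty$ and $b/n\to0$, the spectral distribution of $\mathbf A_\theta$ converges in probability to $\mu_\theta$.

*Step 3. Indistinguishability.* Reveal the sampled indices, and reveal the submatrices of $\mathbf U\mathbf D_\theta\mathbf U^\intercal+\mathbf W$ and of $\mathbf J$ separately. This can only increase total variation.

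Suppose a block contains $k$ sampled indices. Proposition E.2, now with $q=N+1$, bounds the squared Hellinger distance for its first part by $C\theta^2b^{1-N}k^{N+1}$. The $j$th factorial moment of $k$ is at most $(bn_s/n)^j\le(2NK)^j$, so $\mathbb Ek^{N+1}\le C_K$. The expected sum over all blocks is at most $C_K\theta^2nb^{-N}\le C_K\theta^2$.

A cycle contributes nothing unless all its vertices are sampled. In that case it contributes at most $\theta$ in total variation. The expected number of fully sampled cycles is at most $n(n_s/n)^N\le K^N$.

The total variation distance between the observations is thus at most $C_K\theta+o(1)$. A small fixed $\theta$ makes it less than $1/2$ for all large $n$ in the subsequence. ∎
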